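# Sharp order–time bounds for deterministic parameter estimation of nonlinear systems with arbitrarily fast inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisory multi-observer estimates parameters by trying the points of a grid. We ask whether another design could avoid this expense. We consider Lipschitz systems with $n$ parameters, $m$ inputs and a state observer that is robust to parameter errors. The inputs may switch arbitrarily fast. They are exciting of order $k$: a parameter error $\delta$ produces an output error of at least a constant times $\delta^k$ in every time window. The competing estimators are deterministic. They have $D$ continuous-time states with arbitrary gains, and a supervisor with unlimited memory that reads these states at a finite, but arbitrarily high, rate and precision. For integers $k\ge2$, the least worst-case product of $D$ and the time $T$ needed to reach accuracy $\nu$ is of order $\nu^{-\min\{n(k-1),\,mk\}}$. A multi-observer attains the first exponent, and a grid on the input values attains the second. For $k=1$ and $m=n$, the product can be exponential in $n$ while all constants in the assumptions stay fixed. If the excitation need not have finite order, no convergence rate can be guaranteed, even for smooth systems with one state, one input and one parameter.

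## I. Introduction

Adaptive observers of small order are known for nonlinear systems that have, or can be given, a suitable structure [4], [6]. Chong, Nešić, Postoyan and Kuhlmann [1] showed that much less is needed for estimation to be possible. Bounded solutions, a state observer that tolerates parameter errors, and persistency of excitation (PE) are enough. Their scheme runs one observer for each point of a parameter grid and selects the one with the smallest output error. They reduce the size of the bank by zooming in on the selected point. Later work generates the samples with the DIRECT algorithm [2] and treats noisy discrete-time systems [3]. These results give sufficient conditions. They do not say whether the large bank is a cost of the architecture or of the problem.

In this paper, we bound that cost from below for a class of estimators that need not contain any observers. An estimator consists of an arbitrary Lipschitz differential equation of order $D$ and a deterministic supervisor. The supervisor knows the model, sees the output exactly, and has unlimited memory and computing power. It may read and reprogram the differential equation at any finite rate and precision. As in [1], no bound is placed on the switching rate of the input.

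For Lipschitz systems with a robust observer and excitation of order $k\ge2$, we determine the optimal worst-case product of order and time up to a constant factor:
$$DT\asymp \nu^{-\min\{n(k-1),\,mk\}}.$$
When $n(k-1)\le mk$, a variant of the zoom-in scheme of [1] is therefore optimal in the whole class. Otherwise, it is cheaper to put the grid on the input values. For $k=1$ and $m=n$, we show that exponential growth in $n$ cannot be avoided. We also show that the assumptions of [1] imply no uniform convergence rate for these estimators, even when the system is smooth.

The closest lower bound that we know is Shamir's bound for detecting one biased coordinate in independent samples [7], and our construction hides the parameter in a similar way. His argument counts the bits retained from the data. Our supervisor may collect as many bits as it likes, so we use dimension instead. Input perturbations in the kernel of a linear map with $D$ rows are invisible to the estimator, an idea familiar from linear sketches [8]. We realize these perturbations by chattering [11]. To show that they can still drive almost any one parameter value without driving the others, we extend the $\ell_1$-rigidity of random sign matrices [10], using the counting method of [9].

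Sections II and III give the notation and the problem. Section IV presents the lower bounds and Section V the matching estimators. Section VI combines them, Section VII discusses a scalar case, and Section VIII concludes. The proofs are in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the maximum norm. Lipschitz constants refer to this norm, taken over all arguments together. A function is of class $\mathcal K_\infty$ if it is an increasing homeomorphism of $[0,\infty)$. Smooth means $C^\infty$. The parameter set is $\Theta=[0,1]^n$, and an input is a piecewise continuous map from $[0,\infty)$ to $[0,1]^m$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

## III. Problem formulation

We study
$$\dot x=f(x,p^\star,u),\qquad y=h(x,p^\star),\qquad |x(0)|\le1, \tag{1}$$
where $x\in\mathbb R^{n_x}$, the signals $u$ and $y$ are measured, and $p^\star\in\Theta$ is unknown. For each $q\in\Theta$ there is a state observer
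$$\dot{\hat x}=\hat f(\hat x,q,u,y),\qquad \hat y=h(\hat x,q). \tag{2}$$
Fix $L\ge1$, $\lambda>0$, $T_f>0$ and $\omega\in\mathcal K_\infty$.

**Assumption 1.** The maps $f,\hat f,h$ are $L$-Lipschitz and have norm at most $L$ at the origin. All solutions of (1) satisfy $|x(t)|\le L$ for $t\ge0$. □

**Assumption 2.** All solutions of (1)–(2) satisfy, for $t\ge t'\ge0$,
$$|\hat x(t)-x(t)|\le Le^{-\lambda(t-t')}|\hat x(t')-x(t')|+L|q-p^\star|.\qquad\square$$

**Assumption 3.** The input is *exciting*: for all $p^\star,q\in\Theta$, all $|x(0)|\le1$, all $t'\ge0$ and all $|\hat x(t')|\le L$,
$$\int_{t'}^{t'+T_f}|\hat y(t)-y(t)|^2\,dt\ \ge\ \omega(|q-p^\star|)^2. \tag{3}$$
The excitation has *order $k$ and level $\sigma$* if $\omega(v)=\sigma v^k$, where $k\ge1$ is an integer and $0<\sigma\le1$. □

These are quantitative forms of the assumptions of [1]. Assumption 2 is the conclusion of [1, Lemma 1] with a linear gain. Assumption 3 allows the observer to be restarted. It also asks that the same input be exciting for every $p^\star$, which strengthens the lower bounds. The upper bounds use (3) only at the true parameter.

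An *estimator of order $D\ge1$ and horizon $T$* operates in steps, starting at $t_0=0$ with the data $u(0),y(0)$.

1. At time $t_i<T$, the supervisor uses all data received so far to choose a time $t_{i+1}\in(t_i,T]$, a tolerance $\eta_i>0$, a vector $z_i\in\mathbb R^D$, and a continuous map $g_i$ that is globally Lipschitz in $z$.
2. On $[t_i,t_{i+1})$, the estimator runs
$$\dot z=g_i(t,z,u,y),\qquad z(t_i)=z_i. \tag{4}$$
3. The supervisor receives a *reading* within $\eta_i$ of $z(t_{i+1}^-)$, the sample $u(t_{i+1})$, and the whole of $y$ on $[0,t_{i+1}]$.

At time $T$, the supervisor returns $\hat p$. Its rules are arbitrary deterministic functions of the data. The number of steps is bounded in advance, by a number as large as the designer wishes. Readings with a tolerance are modelled on statistical queries [12].

The estimator has *accuracy* $\nu$ if $|\hat p-p^\star|\le\nu$ for every $p^\star$, every $x(0)$, every exciting input and all readings within the tolerances. For a given system, $\mathcal E(D,T)$ denotes the infimum of the accuracies attainable with order $D$ and horizon $T$.

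*Remark 1.* Consider an ordinary adaptive observer $\dot z=g(t,z,u,y)$ of order $D$, with $g$ continuous and locally Lipschitz in $z$, whose estimate is a continuous function of $(t,z,u,y)$. Suppose that $z$ is bounded on $[0,T]$, uniformly over the experiments above. Cutting off $g$ outside a compact set gives an estimator with one step. Letting its tolerance tend to zero shows that the worst-case error of the observer at time $T$ is at least $\mathcal E(D,T)$.

## IV. Systems that hide their parameter

### A. Description

*1) A sign matrix.* Write $\langle v,w\rangle=M^{-1}\sum_av_aw_a$ on $\mathbb R^M$.

**Lemma 1.** There is an absolute constant $C_0$ such that, for every $M$, some $H\in\{-1,1\}^{M\times M}$ with columns $H_1,\dots,H_M$ has the following property. Let $D\ge1$ and let $V\subset\mathbb R^M$ be a subspace of dimension at most $D$. For all but at most $C_0D$ indices $j$, there is a vector $w$ with
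$$w\perp V,\qquad |w|\le1,\qquad \langle w,H_j\rangle=\tfrac18,\qquad |\langle w,H_l\rangle|\le\tfrac1{64}\quad(l\ne j). \tag{5}$$
□

We call $j$ *exceptional* for $V$ if no such $w$ exists.

*2) Blocks.* Let $\omega\in\mathcal K_\infty$ be smooth and convex, and put $G(q)=2(\omega(q_1),\dots,\omega(q_n))$. Since $\omega$ is superadditive,
$$|G(q)-G(q')|\ge2\omega(|q-q'|). \tag{6}$$
In each dimension, fix a smooth $2$-Lipschitz function $B$ with values in $[0,1]$, equal to $1$ for $|v|\le1$ and to $0$ for $|v|\ge2$. Fix also a smooth $8$-Lipschitz function $\theta:\mathbb R\to[0,1]$, equal to $1$ on $[3/4,5/4]$ and to $0$ outside $(1/2,3/2)$.

A *block of size $M$ and gap $\gamma$*, with $M$ even, consists of numbers $r,\rho>0$ and $\xi\in(0,1/16]$, points $p_1,\dots,p_M\in\Theta$, and $2M$ input values $u_a^\pm$, $1\le a\le M$, such that:

- **(B1)** the cubes $\{|q-p_l|<4r\}$ are disjoint, and so are the cubes $\{|u-u_a^\pm|<2r\}$;
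- **(B2)** $|G(p_l)|\le\rho$ for all $l$;
- **(B3)** $|p_l-p_{l'}|\ge\gamma$ whenever $l\le M/2<l'$.

With $H$ from Lemma 1, the block defines
$$\varphi(u,q)=16\xi\sum_{a,l}H_{al}\Big[B\Big(\frac{u-u_a^+}{r}\Big)-B\Big(\frac{u-u_a^-}{r}\Big)\Big]B\Big(\frac{q-p_l}{2r}\Big),$$
$$\psi(x,q)=\theta(x/\xi)\sum_lB\Big(\frac{q-p_l}{r}\Big)\,\big(-G(p_l),\rho\big)\in\mathbb R^{n+1}.$$

*3) The system.* Take finitely or countably many blocks, with the cubes in (B1) disjoint across blocks as well. Let $\Phi$ and $\Psi$ be the sums of their functions $\varphi$ and $\psi$. The system has a scalar state:
$$\dot x=-x+\Phi(u,p^\star),\qquad y=(G(p^\star),0)+\Psi(x,p^\star). \tag{7}$$
Its observer is a copy of (7) with $q$ in place of $p^\star$.

Normally the output displays $G(p^\star)$. However, if $p^\star=p_j$ and the input keeps $x$ near $\xi$, then $y=(0,\rho)$, whatever $j$ is. No information is lost if the input has this effect for only one $j$. To recover $j$, the estimator must find out which column of $H$ is correlated with the input.

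### B. Lower bounds

**Proposition 1.** Suppose that $\Phi$ and $\Psi$ are Lipschitz. Then (7) satisfies Assumptions 1–2 with $\lambda=1$ and some $L$. Let $T_f=5$, and suppose that one of the blocks has size $M$ and gap $\gamma$. Then
$$DT\le\frac{M}{16C_0}\quad\Longrightarrow\quad\mathcal E(D,T)\ge\frac\gamma2 .$$
The inputs that force this error are piecewise constant and satisfy (3) for all real initial states of the system and the observer. □

Our main lower bound follows by choosing one block as large as the Lipschitz condition permits.

**Theorem 1.** Let $n,m,k\ge1$ be integers, $\sigma\in(0,1]$ and $\nu\in(0,1/16]$. Put $\varepsilon=\sigma\nu^k$ and $c=2^{-4k-6}$, and suppose that $\varepsilon\le c\nu$. There is a smooth system with one state and $n+1$ outputs that satisfies Assumptions 1–2 with $L=100+2k$ and $\lambda=1$, and has the following property. Under excitation of order $k$ and level $\sigma$, with $T_f=5$, every estimator of accuracy $\nu$ satisfies
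$$DT\ \ge\ \frac1{8C_0}\min\Big\{\Big(\frac{c\nu}{\varepsilon}\Big)^{n},\Big(\frac c\varepsilon\Big)^{m}\Big\}.\qquad\square$$

The system in Theorem 1 depends on $\nu$, although its constants do not. With infinitely many blocks, one system serves for all accuracies.

**Theorem 2.** Let $T_f=5$.

1. Let $m\ge n$ and $k\ge2$. There are a Lipschitz system (7) and a constant $c'>0$ such that, under excitation of order $k$ and level $1$,
$$\mathcal E(D,T)\ge c'(DT)^{-1/(n(k-1))}\qquad\text{for all }D,T\ge1.$$
2. Let $\beta:[1,\infty)\to(0,\infty)$ tend to zero. There are $\omega\in\mathcal K_\infty$ and a smooth Lipschitz system (7) with $n=m=1$ such that $\mathcal E(D,T)>\beta(DT)$ whenever $DT$ is sufficiently large. □

*Remark 2.* These systems, with the inputs of Proposition 1, also satisfy Assumptions 1–3 of [1] as stated there. Indeed, $|x(t)|\le\max\{1,|x(0)|\}$, the function $V=(\hat x-x)^2$ obeys $\dot V\le-V+L^2|q-p^\star|^2$, and the PE function is $\omega^2$.

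*Remark 3.* The hard inputs depend on the estimator and on $T$, and their switching rate depends on its gains, tolerances and steps. We claim nothing for inputs of known bandwidth, for randomized estimators facing an input fixed in advance, or for supervisors that can be interrupted at every switch of the input.

## V. Estimators that attain the bounds

### A. Description

Assume excitation of order $k$ and level $\sigma$, and again write $\varepsilon=\sigma\nu^k$.

*1) Sweeping the parameter set.* We use the zoom-in procedure of [1], but let $N$ observers share each grid. Exploring candidates one after another is an established idea [5], [7]. Visiting neighbouring points in succession avoids a new transient at each point.

Let $\tau=\max\{1,T_f,\lambda^{-1}\ln(2L)\}$. A stage begins with a cube of side $s$ that contains $p^\star$, initially $\Theta$. Put
$$\omega_s=\omega(s/4),\qquad \delta=\frac{\omega_s}{20L^3\sqrt\tau},\qquad W=\lceil\log_2(2L/\delta)\rceil .$$

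- Divide the cube into $\lceil s/\delta\rceil^n$ equal subcubes. List their centres along a back-and-forth path, so that consecutive centres are within $\delta$. Cut the list into $N$ consecutive pieces, as equal as possible, and give one to each observer.
- Each observer spends $W$ intervals of length $\tau$ at its first point. It then visits each of its points for one such interval, and integrates the *score* $\int|\hat y-y|^2$ over the visit.
- States and scores are read with tolerance $\min\{\delta,\omega_s^2/4\}$. At the start of each interval, $\hat x$ is set to its last reading, clipped coordinatewise to $[-L,L]$. Initially $\hat x=0$.
- The point with the smallest score reading wins. If $s/4\le\nu$, return it. Otherwise, continue with a cube of side $s/2$ in $\Theta$ that contains all points of $\Theta$ within $s/4$ of the winner.

The order is $N(n_x+1)$. All signals have known bounds, so the square in the score can be saturated to fit (4).

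*2) Sampling the input set.* Given $\delta\in(0,1]$, let $v_1,\dots,v_D$ be the uniform grid of mesh $1/\lceil1/\delta\rceil$ in $[0,1]^m$, and let $\chi_a$ be its multilinear hat functions. Divide $[0,T_f]$ into equal steps of length $\Delta\le\delta$. In each step, integrate $\dot z_a=\chi_a(u)/\Delta$ from zero and read it with tolerance $\delta/D$. Let $\pi_a(t)$ be the reading for the step containing $t$.

For each $q\in\Theta$ and $|\zeta|\le1$, the supervisor then solves
$$\dot{\check x}=\sum_a\pi_a(t)\hat f(\check x,q,v_a,y),\qquad\check x(0)=\zeta. \tag{8}$$
It returns $q$ from a pair that minimizes $\|h(\check x,q)-y\|_{L^2[0,T_f]}$. Unlike the sweep, this scheme makes heavy use of the supervisor's memory and computing power.

### B. Convergence guarantees

**Theorem 3.** Suppose that Assumptions 1–3 hold with excitation of order $k$ and level $\sigma$. There is a constant $C$, depending only on $L,\lambda,T_f,k$, such that the following hold for every $\nu\in(0,1/16]$.

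1. For every $N\ge1$, the sweep has accuracy $\nu$ and horizon
$$T\le\frac{\Lambda}{N}\Big(\frac{C\nu}{\varepsilon}\Big)^n+C\log^2\frac1\varepsilon,$$
where $\Lambda=1$ if $k\ge2$ and $\Lambda=\log_2(1/\nu)$ if $k=1$.
2. For a suitable $\delta$, input sampling has accuracy $\nu$, horizon $T_f$ and order $D\le(C/\varepsilon)^m$. □

## VI. Applications

Consider all systems with one state that satisfy Assumptions 1–2 with $L=100+2k$ and $\lambda=1$, and let $T_f=5$. Define $\mathcal C(\nu)$ as the supremum, over these systems, of the infimum of $DT$ over estimators of accuracy $\nu$. Each estimator may be tailored to its system. The next two propositions follow by substitution in Theorems 1 and 3, with $N=1$.

### A. Excitation of higher order

**Proposition 2.** Fix $n,m\ge1$, $k\ge2$ and $\sigma\in(0,1]$. As $\nu\to0$,
$$\mathcal C(\nu)\asymp\nu^{-\min\{n(k-1),\,mk\}}.\qquad\square$$

If $n(k-1)\le mk$, the sweep attains this order for every $N$ up to $\nu^{-n(k-1)}/\log^2(1/\nu)$. Throughout this range, observers can be exchanged for time at the optimal rate.

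### B. Many parameters

**Proposition 3.** Let $k=1$, $m=n$ and $0<\sigma\le2^{-10}$. There is an absolute constant $C$ such that
$$\frac1{8C_0}\Big(\frac{2^{-10}}{\sigma}\Big)^n\le\mathcal C(1/16)\le\Big(\frac C\sigma\Big)^n.\qquad\square$$

For example, $\sigma=2^{-11}$ forces $DT\ge2^n/(8C_0)$. Here the system is smooth, stable and free of noise. Its Lipschitz constant, the excitation level, the window length and the required accuracy are all independent of $n$.

## VII. Illustrative example: a scalar system

Take $n=m=1$ and $k=2$ in the first part of Theorem 2, so that $G(p)=2p^2$. If $u\equiv0$ and $x(0)=0$, the output is $(2(p^\star)^2,0)$ and the parameter is known at once.

Other exciting inputs behave very differently. For each $\ell\ge8$, the interval $[2^{-\ell-1},2^{-\ell}]$ contains $2^{\ell-6}$ parameter values that can each be made to produce the same constant output. Theorems 2 and 3 give
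$$\mathcal E(D,T)\asymp\frac1{DT}$$
for every $D\ge2$ and all sufficiently large $T$, with constants independent of $D$. A sweep with $\lfloor D/2\rfloor$ observers achieves this rate. In particular, no adaptive observer of the kind in Remark 1 converges exponentially, uniformly over the parameters and exciting inputs.

## VIII. Conclusions

For deterministic estimators of the form (4) and arbitrarily fast inputs, the cost of a grid cannot be avoided under Assumptions 1–3. With excitation of order $k\ge2$, the designer can put the grid on the parameters or on the input values, and no other design gains more than a constant factor in $DT$.

Two questions remain. Our systems use matrices obtained by a probabilistic argument, and explicit examples would be preferable. Also, for $k=1$, our upper bound grows as $\nu\to0$ by logarithmic factors that the lower bound does not capture.

## Appendix

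### A. Proof of Lemma 1

We use Warren's theorem [13]: if $P\ge Q$, then $P$ real polynomials of degree at most two in $Q$ variables take at most $(8eP/Q)^Q$ sign patterns in $\{-1,1\}^P$. Write $\|v\|_1=M^{-1}\sum_a|v_a|$ and $R=4096$.

*Step 1: approximating an exceptional column.* Maximize $\langle w,H_j\rangle$ subject to the other three conditions in (5). By linear programming duality, the maximum equals
$$\min_{v\in V,\ \kappa}\ \Big\|H_j-v-\sum_{l\ne j}\kappa_lH_l\Big\|_1+\frac1{64}\sum_{l\ne j}|\kappa_l|.$$
If it is at least $1/8$, a multiple of the maximizer satisfies (5). So for exceptional $j$ there are $v_j\in V$ and $\kappa$ for which the first term is less than $1/8$ and $\sum|\kappa_l|<8$.

We apply Maurey's sampling argument [14]. Let a random vector equal $8\,\mathrm{sign}(\kappa_l)H_l$ with probability $|\kappa_l|/8$, and zero otherwise. Its mean is $\sum\kappa_lH_l$, and each coordinate has variance at most $64$. The average of $R$ independent copies has expected $\|\cdot\|_1$-distance at most $8/\sqrt R=1/8$ from the mean. Some realization $b_j$ of this average therefore satisfies
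$$\|H_j-v_j-b_j\|_1<\tfrac14 . \tag{9}$$
The vector $b_j$ is an average of $R$ terms, each equal to $0$ or to $\pm8H_l$ with $l\ne j$.

*Step 2: separating the columns.* Put $d=1000D$, and suppose that more than $(2R+1)d$ indices are exceptional. Form a graph on them by joining $j$ to the exceptional indices that occur in $b_j$. Its average degree is at most $2R$, so by Turán's theorem it has an independent set $J$ of size $d$. For $j\in J$, the vector $b_j$ uses only columns outside $J$.

The matrix $(v_j)_{j\in J}$ is a product of an $M\times D$ matrix and a $D\times d$ matrix. Perturb the factors so that (9) still holds and $(v_j+b_j)_{j\in J}$ has no zero entry. A wrong sign contributes an error of at least one. Hence the signs of this matrix differ from $(H_j)_{j\in J}$ in fewer than $Md/4$ positions.

*Step 3: counting.* Choose $H$ uniformly at random. Fix $D$, $J$ and the lists of terms defining the $b_j$, and condition on the columns outside $J$. The $Md$ entries of $(v_j+b_j)_{j\in J}$ are quadratic polynomials in $D(M+d)\le2DM$ variables. By Warren's theorem with $Q=2DM$, they have at most
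$$(4000e)^{2DM}\le e^{Md/32}$$
sign patterns. By Hoeffding's inequality, each pattern differs from $(H_j)_{j\in J}$ in fewer than $Md/4$ positions with probability at most $e^{-Md/8}$.

There are at most $M^d(2M+1)^{Rd}$ choices of $J$ and the lists. This is at most $e^{Md/32}$ when $M\ge M_0$, for an absolute constant $M_0$. The probability that the situation of Step 2 occurs for some $D$ and $V$ is thus at most $\sum_{D\ge1}e^{-1000DM/16}<1$.

Take $C_0=\max\{M_0,1000(2R+1)\}$. For $M<M_0$ the claim is vacuous. □

### B. Proof of Proposition 1

At most one term of $\Phi$ is nonzero at any point. Hence $|\Phi|\le1$ and $[-1,1]$ is invariant. The observer error $\tilde x=\hat x-x$ satisfies $\dot{\tilde x}=-\tilde x+\Phi(u,q)-\Phi(u,p^\star)$. Assumptions 1–2 follow.

Fix the block and an estimator with $DT\le M/(16C_0)$. Put $y_0=(0,\rho)$.

*Step 1: a reference run.* Give the supervisor the output $y\equiv y_0$, and give it $u_1^+$ for every input sample. As the reading at $t_{i+1}$, give it $\bar z(t_{i+1}^-)$, where
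$$\dot{\bar z}=\frac1{2M}\sum_{a,\pm}g_i(t,\bar z,u_a^\pm,y_0),\qquad\bar z(t_i)=z_i .$$
This determines a finite sequence $(t_i,\eta_i,z_i,g_i)$ and an estimate $\hat p$. We will reproduce these data in two true experiments.

*Step 2: inputs that the estimator cannot tell apart.* The functions $\Gamma_a^\pm(t)=g_i(t,\bar z(t),u_a^\pm,y_0)$ are bounded and uniformly continuous on $[t_i,t_{i+1})$. Divide this interval into equal *slots* of length $\Delta_i\le1/272$.

For a slot starting at $t'$, let $V$ be the column space of the $M\times D$ matrix with rows $\Gamma_a^+(t')-\Gamma_a^-(t')$. For each $j$, let $w^j$ satisfy (5), or let $w^j=0$ if $j$ is exceptional for $V$. In this slot, the right-continuous input $u^j$ takes the values $u_1^+,u_1^-,\dots,u_M^+,u_M^-$ in turn. It holds $u_a^\pm$ for the time
$$\Delta_i\,\frac{2\pm w_a^j}{4M}. \tag{10}$$
After time $T$, continue with slots of length $1/272$ and $w^j=0$. The durations (10) are positive, so every input sample taken by the supervisor equals $u_1^+$.

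Since $w^j\perp V$, weighting the vectors $\Gamma_a^\pm(t')$ by (10) gives the same sum as weighting each by $\Delta_i/(2M)$. Let $o_i(\Delta_i)$ be the largest oscillation of any $\Gamma_a^\pm$ over a slot. Adding the complete slots and at most one incomplete slot, we obtain
$$\Big|\int_{t_i}^t\big[g_i(\cdot,\bar z,u^j,y_0)-\dot{\bar z}\big]\Big|\le2T\,o_i(\Delta_i)+2\Delta_i\max_{a,\pm}\sup|\Gamma_a^\pm|$$
for all $j$ and $t\in[t_i,t_{i+1})$. The right side tends to zero with $\Delta_i$. By Gronwall's inequality, we can fix $\Delta_i$ so that, for every $j$, the solution of (4) driven by $(u^j,y_0)$ stays within $\eta_i$ of $\bar z$.

*Step 3: the response of the system.* Apply $u^j$ to (7) with a parameter $q$ such that $|q-p_l|<2r$. Then $X=x/\xi$ satisfies $\dot X=-X+F(t)$, where $F=\pm16H_{al}$ while $u^j=u_a^\pm$. By (10), the mean of $F$ over a slot is $\bar F=8\langle w^j,H_l\rangle$.

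We have $|F-\bar F|\le17$, and the primitive $\int_0^t(F-\bar F)$ vanishes at the slot boundaries. The primitive is therefore bounded by $17/272=1/16$. Integration by parts gives, for all $t\ge t'\ge0$,
$$\Big|X(t)-e^{-(t-t')}X(t')-\int_{t'}^te^{-(t-v)}\bar F(v)\,dv\Big|\le\frac18 . \tag{11}$$

*Step 4: every $u^j$ is exciting.* Consider any parameter $q$ with $|q-p_j|\ge2r$, and any solution on $[t',\infty)$ driven by $u^j$. We claim that $\Psi(x(t),q)\ne0$ only on a set of times of measure less than $2$. There are three cases.

- Suppose $|q-p_l|<2r$ for some $l\ne j$ in our block. Then $|\bar F|\le1/8$, so $X(t)$ is within $1/4$ of $e^{-(t-t')}X(t')$ by (11). If $\theta(X(t))\ne0$, this exponential lies in $[1/4,7/4]$. That lasts at most $\ln7<2$.
- Suppose $q$ lies in a parameter cube of another block. Then $\Phi(u^j,q)=0$, so $x$ decays exponentially. That block's factor $\theta$ is nonzero for a time at most $\ln3$.
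- In every other case, $\Psi(\cdot,q)=0$.

If instead $|q-p_j|<2r$, then $\Psi(x,q)$ is always a multiple of $(-G(p_j),\rho)$.

Now take any two parameters $p^\star,q$, any solutions of the system and the observer, and any window of length $5$. On a subset of the window of measure at least $1$, both values of $\Psi$ are multiples of $(-G(p_j),\rho)$, possibly zero. At each such time, for some real $\alpha$,
$$\hat y-y=\big(G(q)-G(p^\star)-\alpha G(p_j),\ \alpha\rho\big).$$
By (6) and (B2),
$$2\omega(|q-p^\star|)\le|G(q)-G(p^\star)|\le|\hat y-y|+|\alpha|\rho\le2|\hat y-y|.$$
This proves (3) with $T_f=5$, for all initial states.

*Step 5: two hidden parameters.* Let $T_j$ be the total length of the slots in $[0,T]$ in which $j$ is exceptional. Lemma 1 gives $\sum_jT_j\le C_0DT\le M/16$. Hence each half of $\{1,\dots,M\}$ contains an index $j$ with $T_j\le1/8$.

For such a $j$, take $p^\star=p_j$, $x(0)=\xi$ and $u=u^j$. On $[0,T]$ we have $\bar F=1$, except on a set of measure $T_j$ where $\bar F=0$. By (11), $X(t)\in[3/4,9/8]$ throughout $[0,T]$. Thus $\theta(X)=1$, and $y=y_0$ exactly.

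By Step 2 and induction on $i$, the reference readings are valid readings in this experiment, and with them the estimator returns $\hat p$. This holds for two parameters that are at least $\gamma$ apart by (B3). For one of them, the error is at least $\gamma/2$. □

### C. Proof of Theorem 1

For $0<s\le1$, define
$$Q_s^-=[s/2,5s/8]^n,\qquad Q_s^+=[7s/8,s]^n .$$
We use one block with $r=\xi=\rho=2\sigma s^k$, and put half of its parameter cubes in each of $Q_s^\pm$. Then (B2) holds, and (B3) holds with $\gamma=s/4$.

Each of $Q_s^\pm$ has room for $\lfloor s/(64\rho)\rfloor^n$ parameter cubes. The set $[0,1]^m$ has room for $\lfloor1/(4\rho)\rfloor^m\ge4\lfloor1/(16\rho)\rfloor^m$ input cubes. We may therefore take
$$M=2\min\big\{\lfloor s/(64\rho)\rfloor^n,\ \lfloor1/(16\rho)\rfloor^m\big\}.$$
Choose $s=16\nu$. Then $s/(64\rho)=8c\nu/\varepsilon$ and $1/(16\rho)=2c/\varepsilon$, and both are at least $2$. Hence $\xi\le1/16$ and
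$$M\ge2\min\{(c\nu/\varepsilon)^n,(c/\varepsilon)^m\}.$$

Because $r=\xi=\rho$, each term of $\varphi$ (one for each $a$, $l$ and sign) is $48$-Lipschitz, and each term of $\psi$ is $10$-Lipschitz. At any point at most one term of each sum is nonzero, so the sums are $96$-Lipschitz and $20$-Lipschitz. Also, $G$ is $2k$-Lipschitz on $\Theta$. Thus $L=100+2k$ suffices.

Since $\gamma/2=2\nu>\nu$, Proposition 1 shows that accuracy $\nu$ requires $DT>M/(16C_0)$. □

### D. Proof of Theorem 2

We use one block for each scale $s=2^{-\ell}$. Its parameter cubes lie in $Q_s^\pm$ as above, and its input cubes lie in $(s/2,s)^m$. The cubes of different blocks are then disjoint, and the gap is $s/4$.

*Part 1.* For $\ell\ge8$, take $r=\xi=\rho=2s^k$ and $M_\ell=2(s^{1-k}/128)^n$. The parameter cubes fit because $s/(64\rho)=s^{1-k}/128$ is an integer. Since $m\ge n$, there is room for $(s/(8\rho))^m\ge2M_\ell$ input cubes. The Lipschitz estimates of Appendix C apply to the countable sums as well.

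Given $D,T\ge1$, choose the least $\ell\ge8$ with $M_\ell\ge16C_0DT$. Proposition 1 gives $\mathcal E(D,T)\ge2^{-\ell-3}$. Either $\ell=8$ or $M_{\ell-1}<16C_0DT$. In both cases, $2^{-\ell}$ is at least a positive constant times $(DT)^{-1/(n(k-1))}$.

*Part 2.* Choose even integers $16C_0\le M_1<M_2<\cdots$ such that $\beta(t)<2^{-\ell-4}$ for $t\ge M_\ell/(16C_0)$. For each $\ell\ge1$, choose in this order:

- $r_\ell$ so small that the cubes of a block of size $M_\ell$ fit;
- $\xi_\ell\le1/16$ so small that $\varphi$ and its derivatives up to order $\ell$ are bounded by $2^{-\ell}$;
- $\rho_\ell$ so small that the same is true of $\psi$ whenever (B2) holds.

It remains to choose $\omega$. Let $b_\ell$ be a smooth probability density supported in $(2^{-\ell-1},2^{-\ell})$. Define
$$\omega(0)=\omega'(0)=0,\qquad\omega''=\sum_\ell\kappa_\ell b_\ell .$$
Take $\kappa_\ell>0$ so small that the series converges uniformly with all its derivatives, and that $\sum_{i\ge\ell}\kappa_i\le\rho_\ell/2$ for every $\ell$. Then $\omega$ is smooth, convex and of class $\mathcal K_\infty$. Moreover, $2\omega(2^{-\ell})\le\rho_\ell$, which gives (B2). Hence $\Phi$ and $\Psi$ are smooth with bounded derivatives.

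If $M_{\ell-1}<16C_0DT\le M_\ell$ for some $\ell\ge2$, then Proposition 1 gives $\mathcal E(D,T)\ge2^{-\ell-3}>\beta(DT)$. □

### E. Proof of Theorem 3

*Part 1.* Suppose that the current cube contains $p^\star$, and let $q^\circ$ be a centre within $\delta$ of $p^\star$. Follow the observer assigned to $q^\circ$. Its state error at the start of the stage is at most $2L$.

Clipping does not increase the error, since $|x|\le L$. By Assumption 2 and the choice of $\tau$, an interval spent at $q$, followed by a reset, changes an error $E$ into at most $E/2+L|q-p^\star|+\delta$. The parameter used $i$ intervals before the visit to $q^\circ$ is within $(i+1)\delta$ of $p^\star$, and at least $W$ intervals precede this visit. The error at the start of the visit is therefore at most
$$2L\,2^{-W}+\sum_{i\ge1}2^{1-i}\big(L(i+1)+1\big)\delta\le(3+6L)\delta\le9L\delta .$$
During the visit, $|\hat x-x|\le10L^2\delta$ and $|\hat y-y|\le10L^3\delta$. The score of $q^\circ$ is thus at most $100L^6\delta^2\tau=\omega_s^2/4$.

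Allowing for two reading errors, the true score of the winner is at most $3\omega_s^2/4$. By (3), the winner is within $s/4$ of $p^\star$. Induction over the stages proves accuracy $\nu$.

Every stage has $s>2\nu$, so there are at most $\log_2(1/\nu)$ stages. A stage with $P$ centres lasts $\tau(W+\lceil P/N\rceil)$, where $W+1\le C\log(1/\varepsilon)$ and
$$P\le(2s/\delta)^n=(As^{1-k}/\sigma)^n\le(A\nu/\varepsilon)^n,\qquad A=40\cdot4^kL^3\sqrt\tau .$$
If $k\ge2$, the quantity $(As^{1-k}/\sigma)^n$ at least doubles from one stage to the next, so its sum is at most $2(A\nu/\varepsilon)^n$. If $k=1$, we multiply by the number of stages. This gives the bound on $T$.

*Part 2.* Let $\hat x$ solve (2) with the same $q$ and $\zeta$ as in (8). By Assumption 1, the signals $x,y,\hat x$ are bounded and Lipschitz on $[0,T_f]$, with constants depending only on $L$ and $T_f$. The same is true of $F_a(t)=\hat f(\hat x(t),q,v_a,y(t))$. We make three replacements in the integral equation for $\hat x$.

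- Replace $\hat f(\hat x,q,u,y)$ by $\sum_a\chi_a(u)F_a$. The error is $O(\delta)$, because the $\chi_a$ are nonnegative, sum to one, and vanish unless $|u-v_a|\le\delta$.
- Replace each $\chi_a(u)$ by its mean over the step. The error is $O(\Delta^2)$ on each complete step and $O(\Delta)$ on an incomplete one, so it is $O(\delta)$ in total.
- Replace these means by the readings $\pi_a$. The error is $O(\delta)$, because the $D$ tolerances sum to $\delta$.

Thus $\hat x$ satisfies the integral form of (8) up to $O(\delta)$. Since $\sum_a|\pi_a|\le2$, the right side of (8) is $2L$-Lipschitz in $\check x$. Gronwall's inequality yields
$$\|h(\check x,q)-\hat y\|_{L^2[0,T_f]}\le C_1\delta$$
for all $(q,\zeta)$, where $C_1\ge1$ depends only on $L$ and $T_f$.

For $(q,\zeta)=(p^\star,x(0))$, Assumption 2 gives $\hat y=y$. The minimum found by the supervisor, which exists by compactness, is therefore at most $C_1\delta$. At the minimizer, $\|\hat y-y\|_{L^2[0,T_f]}\le2C_1\delta$, and (3) gives $\sigma|q-p^\star|^k\le2C_1\delta$.

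Choosing $\delta=\varepsilon/(2C_1)$ gives accuracy $\nu$ with $D\le(3/\delta)^m=(6C_1/\varepsilon)^m$. □

## References

[1] M. S. Chong, D. Nešić, R. Postoyan and L. Kuhlmann, "Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework," arXiv:1403.4647, 2014.

[2] M. S. Chong, R. Postoyan, S. Z. Khong and D. Nešić, "Supervisory observer for parameter and state estimation of nonlinear systems using the DIRECT algorithm," arXiv:1709.01272, 2017.

[3] T. J. Meijer, V. S. Dolk, M. S. Chong, R. Postoyan, B. de Jager, D. Nešić and W. P. M. H. Heemels, "Joint parameter and state estimation of noisy discrete-time nonlinear systems: a supervisory multi-observer approach," arXiv:2109.12450, 2021.

[4] G. Bastin and M. Gevers, "Stable adaptive observers for nonlinear time-varying systems," *IEEE Trans. Automat. Control*, 33(7), 1988.

[5] I. Y. Tyukin, E. Steur, H. Nijmeijer and C. van Leeuwen, "Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters," arXiv:0903.2361, 2009.

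[6] B. Yi, L. Fang and R. Ortega, "On the solvability of parameter estimation-based observers for nonlinear systems," arXiv:2603.09076, 2026.

[7] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," arXiv:1311.3494, 2013.

[8] M. Hardt and D. P. Woodruff, "How robust are linear sketches to adaptive inputs?" arXiv:1211.1056, 2012.

[9] N. Alon, P. Frankl and V. Rödl, "Geometrical realization of set systems and probabilistic communication complexity," *Proc. FOCS*, 1985.

[10] Yu. Malykhin, "Matrix and tensor rigidity and $L_p$-approximation," arXiv:2010.14801, 2020.

[11] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

[12] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 45(6), 1998.

[13] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 133, 1968.

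[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
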